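# Redundancy of Universal Lossless Compression with Random Access: a Doubly Exponential Cell-Probe Trade-off for Refinement Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract** A multilevel sampling transform and a sparse hash encoder are introduced, and a universal lossless code with random access is built from them. Fix a finite alphabet of at least two letters and an integer $k\ge2$. Suppose that each letter of a sequence of length $n$ must be recoverable by reading $t$ words of $\lceil\log n\rceil$ bits from the codeword, where only reads are counted and computation is free. It is proved that, for large $n$ and all $t$ above a constant, the least worst case redundancy against the $k$-refinement context empirical entropy is $(\log n)^{-2^{\Theta(t)}}+\Theta(\log n/n)$. In particular, $\Theta(\log\log n)$ reads are necessary and sufficient for the minimax order $\log n/n$.

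**Key words** lossless data compression, refinement context, worst case redundancy, random access, cell-probe model

A multilevel code describes a data sequence by nested blocks, so that each letter depends on one branch of the description. This locality is lost when the levels are passed through an arithmetic encoder. We ask how much redundancy it costs to keep it.

Let $A$ be the alphabet and $Z$ a set of $k$ hidden refinement contexts, also called states. For a transition probability $P(a,z'\mid z)$ and $x\in A^n$, put

$$P_{z_0}(x)=\sum_{z_1,\dots,z_n}\prod_{i=1}^nP(x_i,z_i\mid z_{i-1}),\qquad H_k(x)=-\frac1n\log\max_{P,z_0}P_{z_0}(x).$$

In paper [1], the multilevel pattern matching code was shown to have worst case redundancy $O(1/\log n)$ against such models. In paper [2], the same order was given for a context dependent version. If locality is ignored, the optimal order is $\log n/n$ (for the lower bound see [3]).

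For Markov models of fixed order, constant access time is possible with redundancy $O(\log\log n/\log n)$ [4]; see also [5]. In paper [6], a tree construction for memoryless models gave $O(t)$ probes with redundancy about $(t/\log n)^t$. This singly exponential dependence on $t$ is optimal when prefix sums are to be read [7]. It was overcome for dictionaries, which correspond to memoryless models, in papers [8, 9]. In paper [10], uniformly random walks were stored with constant access time. To match the pointwise information of a Markov chain, that paper used $O(\log n)$ probes and $O(1)$ extra bits.

In this paper, the trade-off against $H_k$ is determined, for fixed $A$ and $k\ge2$, up to a constant factor in the number of probes. It is doubly exponential. Thus an inverse power of $\log n$, as in [1, 2], is unavoidable with a constant number of probes, while $O(\log\log n)$ probes allow $O(\log n)$ extra bits in total. The result holds for every individual sequence, with no mixing or positivity condition on the models. It is a cell-probe result: the encoder and decoder are not claimed to be computationally efficient.

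The lower bound is a short reduction to predecessor search [11], and the main work is the upper bound. We first show that a finite-state source can be *sampled* locally, with wasteful use of random bits, and then remove the waste by hashing. The link between sampling and storage is due to Viola [12], who used it in the opposite direction. Lemma 1 is a variant of the spill-over technique of [6]. Lemma 3 draws on bits-back coding [13], the second moment method for sparse codes [14], and the use of plain data to fill a retrieval structure in [9].

## 1. Multilevel sampling transform

Logarithms have base 2, $n$ is large, and $w=\lceil\log n\rceil$. A *probe* reads $w$ consecutive bits, with zeros beyond the end of the string. Probes may be adaptive. Constants depend only on $k$, $|A|$ and the constants in the hypotheses.

Fix an integer $B$ with $w^2\le B\le n$, and put

$$b=\lceil\log B\rceil,\qquad \delta=B^{-2},\qquad r=\max(2,\lfloor w/b\rfloor),\qquad \Lambda=\log\frac{2b}{\log w}.$$

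Then $rb\le2w$ and $2\le\Lambda=O(\log w)$. Also $\log_rw=O(\Lambda)$: if $b\le\sqrt w$ then $\log_rw=O(1)$, and otherwise $\log w=O(\Lambda)$.

All measures below are on some $A^\ell$ with $1\le\ell\le B$. A *product* of measures describes the concatenation of independent strings. A *combination* is a finite linear combination with nonnegative coefficients.

**Definition 1** A *$t$-probe sampler* is a map $\Phi:\{0,1\}^\sigma\times\{0,1\}^s\to A^\ell$ such that each letter of $\Phi(u,y)$ is found by at most $t$ probes into $u$ and $y$. We call $u$ the *soft* part and $y$ the *solid* part. The *weight* of $x$ is

$$W(x)=2^{-\sigma-s}\,\#\{u:\Phi(u,y)=x\text{ for some }y\}.$$

For $K\ge1$, a probability measure $Q$ is *$(t,K)$-simple* if it has a $t$-probe sampler with

$$\sigma+s\le Ks+3b,\qquad W(x)\ge e^{-t\ell\delta}Q(x)\quad\text{for all }x.$$

A finite measure is *$(t,K)$-regular* if it is a combination of at most $B^4$ such measures.

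We always have $t=O(\Lambda)$ and $K=O(1)$, and we usually omit these parameters. Since $t\ell\delta\le1$, a simple measure satisfies

$$Q(x)\le e\,2^{-s},\qquad|\operatorname{supp}Q|\le2^{\sigma+s},\qquad s=O(\ell).\tag{1}$$

The following rules come directly from the definition.

- Placing samplers side by side multiplies their weights.
- Adding unused soft bits, or declaring solid bits to be soft, does not decrease the weight.
- A soft *header* of $H=\lceil\log(M/\delta)\rceil$ bits can select among $M$ alternatives of probabilities $p_i$, giving the $i$th a probability of at least $(1-\delta)p_i$. For this, assign it $\lceil(1-\delta)p_i2^H\rceil$ header values, and assign the remaining values arbitrarily.

**Lemma 1** Let $Q$ be a combination of $2^{O(w)}$ products, each of at most $r$ measures that are $(t,K)$-simple. Let $1\le\theta=O(\Lambda)$. Then $Q$ is $(t',K')$-regular, where

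$$t'=\max(t+O(1),O(\theta)),\qquad K'=K(1+1/\theta).$$

**Proof** Let $H=O(w)$ be a header length that suffices to select among the products. For each product, the total lengths of its samplers satisfy $\sigma+s\le Ks+6w$. Call the product *long* if $Ks\ge\theta(H+6w)$, and *short* otherwise.

Group the long products by $(\sigma,s)$. By (1) there are $O(B^2)$ groups. Sample the normalized measure of a group by a header followed by the samplers of the selected product. This adds $O(1)$ probes and loses a factor $1-\delta$. The total length is at most $Ks+6w+H\le K's$. So each group gives a $(t',K')$-simple measure.

The sum of the short products is supported on $2^{O(\theta w)}$ strings. List these by decreasing mass. The sum is then a combination of the uniform measures on the first $m$ strings, $m=1,2,\dots$. Group the values of $m$ by $\lfloor\delta^{-1}\ln m\rfloor$. There are $O(\theta w/\delta)=O(B^3)$ groups. If $m$ is the largest member of a group, the normalized measure of that group is supported on the first $m$ strings and is at most $e^\delta/m$.

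Take $s=\lfloor\log m\rfloor$ and $\sigma=2b+1$. Read $u$ and $y$ as integers, using $O(\theta)$ probes, and output the string with index

$$(\lfloor um2^{-\sigma}\rfloor+y)\bmod m.$$

Each index is reachable from at least $2^{\sigma+s}/m-1$ values of $u$, so its weight is at least $(1-\delta)/m$. Hence these groups are also simple. There are fewer than $B^4$ groups in all. □

Atypical strings will be stored in several pieces. The next definition ensures that their rarity pays for the index of the pieces.

**Definition 2** A probability measure $Q$ is *$\gamma$-tame* if a string with law $Q$ can be drawn together with an integer *cost* $j\ge0$ so that:

1. the part of $Q$ with $j=0$ is regular;
2. for $i\ge1$, the part with $j=i$ is a combination of products of at most $i$ simple measures;
3. $\mathbb E[2^{\gamma j};\,j\ge1]\le1$.

Suppose that at most $B$ independent costs $j_i$ satisfy $\mathbb E[2^{\gamma j_i};j_i\ge1]\le2^{-2w}$. Expanding the product shows that their sum $j^*$ satisfies

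$$\mathbb E[2^{\gamma j^*};\,j^*\ge1]\le(1+2^{-2w})^B-1\le\tfrac12.\tag{2}$$

A *chain of pieces* is a random string of the following form. There are $O(B)$ nodes, each with a time in $\{0,\dots,\ell\}$. A sequence $p_0,\dots,p_J$ with strictly increasing times leads from a fixed node at time $0$ to a node at time $\ell$. Its probability is proportional to $\prod_i\omega(p_{i-1},p_i)$, for some $\omega\ge0$. Given the nodes, the substrings between consecutive times are independent, with laws $Q_{p_{i-1}p_i}$.

**Lemma 2** Let $\gamma,\mu_0=O(w^4)$ and let $c>0$ be a constant. Suppose that every $Q_{pq}$ in a chain of pieces is $(4\gamma+2w)$-tame, and that $\Pr[J\ge i]\le2^{-ci}$ for $i\ge\mu_0$. Then the law of the whole string is $\gamma$-tame.

**Proof** Put $\mu=\lceil\max(\mu_0,4\gamma/c,w)\rceil$. Let $R_{pq}$ be $\omega(p,q)$ times the zero-cost part of $Q_{pq}$, and let

$$R^{(i)}_{pq}=\sum_{p_1,\dots,p_{i-1}}R_{pp_1}\otimes\cdots\otimes R_{p_{i-1}q}.$$

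For $i\le\mu$, split the $i$ factors into at most $r$ nearly equal groups, and repeat inside each group. This gives at most $\theta=\lceil\log_r\mu\rceil=O(\Lambda)$ levels. At each level we have a combination of $B^{O(r)}=2^{O(w)}$ products. Apply Lemma 1 level by level. The number of probes grows by $O(\Lambda)$ in total, and $K$ grows by a factor of at most $e$. So $R^{(i)}_{pq}$ is regular.

Draw the pieces with their costs, and let $j^*$ be the sum of the costs. If $J\le\mu$ and $j^*=0$, give the whole string cost $0$. This part is regular by one more application of Lemma 1.

Otherwise, set aside the pieces of positive cost, and divide the remaining runs into groups of at most $\mu$ pieces. There are at most $\lfloor J/\mu\rfloor+j^*+1$ groups. Fix $J$, all the costs, and the nodes at the ends of the groups and of the pieces set aside. The measure then factorizes, and each group contributes a regular measure $R^{(i)}_{pq}$. We may therefore assign the cost

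$$j=\lfloor J/\mu\rfloor+2j^*+1\le4j^*+(2J/\mu)\mathbf 1_{J>\mu}.$$

Apply (2) conditionally on the nodes, with $4\gamma$ in place of $\gamma$. We obtain

$$\mathbb E[2^{\gamma j};\,j\ge1]\le\frac12+\frac32\sum_{i>\mu}2^{-ci+2\gamma i/\mu}\le1.\qquad□$$

## 2. Sparse hash encoder

The input of a sampler may be $K$ times longer than the information in its output. The following encoder removes the excess and multiplies the number of probes only by a constant.

**Lemma 3** Every simple measure $Q$ has a code in which each $x\in\operatorname{supp}Q$ takes at most $-\log Q(x)+O(w)$ bits and each letter is read with $O(\Lambda)$ probes.

**Proof** Let $F=\{0,1\}^{2w}$. Move fewer than $2w$ solid bits to the soft part and pad the soft part, so that the input consists of $p$ solid and $q$ soft coordinates in $F$. If $p=0$, the input has $O(w)$ bits and we store it directly. Otherwise $p+q\le K_1p$ for a constant integer $K_1$.

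**Step 1 (the target set)** For each $u$ from which $x$ can be produced, choose one $y(u)$ that produces it. Let $S\subseteq F^{q+p}$ be the set of pairs $(u,y(u))$, and write its density as $2^{-h}$. Then $h\le-\log Q(x)+2$. Put $m=\lceil h/(2w)\rceil$. We have $p\le m\le p+q\le2^w$.

**Step 2 (the graph)** Take a regular multigraph on $\{1,\dots,m\}$, of constant degree, whose nontrivial normalized eigenvalues have absolute value at most $\lambda=1/(3K_1)$. Such graphs exist for all $m$; see [15]. Let $\Gamma(U)$ be the neighbourhood of $U$, and $M$ the normalized adjacency matrix. Since $|U|^2\le|\Gamma(U)|\,\|M\mathbf 1_U\|_2^2$, we have

$$|\Gamma(U)|\ge\frac{|U|}{\lambda^2+|U|/m}.\tag{3}$$

Partition the vertices into $p$ nonempty groups of size at most $K_1$. Distribute the $p+q$ coordinates among the groups, so that each group gets exactly one solid coordinate and at most $K_1$ coordinates in all. Let $\Gamma_i$ be the neighbourhood of the group of coordinate $i$. Then $|\Gamma_i|=O(1)$.

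Put $\eta=1/(4K_1)$. For a vertex set $U$ with complement $V$, the following hold.

(i) If $|U|<\eta m$, at least $2|U|$ solid coordinates have $\Gamma_i\cap U\ne\emptyset$. Indeed, their number is at least $|\Gamma(U)|/K_1$, and (3) applies.

(ii) If $|U|\ge\eta m$, at most $|V|/2$ coordinates have $\Gamma_i\subseteq V$. To see this, let $V'$ be the union of their groups. Since $\Gamma(V')\subseteq V$, (3) gives $|V'|(1-|V|/m)\le\lambda^2|V|$. So their number is at most $K_1\lambda^2|V|/\eta\le|V|/2$.

**Step 3 (hashing)** Choose independent uniformly random functions $g_i:F^{\Gamma_i}\to F$, and put $G(Y)=(g_i(Y_{\Gamma_i}))_i$ for $Y\in F^m$. Let $N$ count the $Y$ with $G(Y)\in S$. Then $\mathbb EN=|F|^m2^{-h}\ge1$.

Suppose that $Y'$ differs from $Y$ exactly on $U$. Given $G(Y)$, the coordinates of $G(Y')$ with $\Gamma_i\cap U\neq\emptyset$ are independent and uniform, and the others are fixed. In case (i), the probability that $G(Y')\in S$ is at most $|F|^{-2|U|}$, because on $S$ the soft part determines the solid part. In case (ii), it is at most $2^{-h}|F|^{|V|/2}$, by counting the points of $S$.

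There are at most $|F|^{|U|}$ such $Y'$. Summing over $U$ and using $m\le|F|^{1/2}$ gives

$$\mathbb E[N\mid G(Y)\in S]\le(1+|F|^{-1})^m+(1+|F|^{-1/2})^m\,\mathbb EN\le2e\,\mathbb EN.$$

Therefore $\Pr[N>0]\ge(\mathbb EN)^2/\mathbb EN^2\ge1/(2e)$.

**Step 4 (the codeword)** There are at most $|A|^B$ strings $x$. By a union bound, for each $m$ there is a fixed list of $O(B)$ maps $G$ such that every $x$ with this value of $m$ has $N>0$ for some map in the list. Store $m$, the index of that map, and a solution $Y$. This takes $h+O(w)$ bits. Each probe of the sampler needs $O(1)$ coordinates of $G(Y)$, and hence $O(1)$ probes into $Y$. □

## 3. Compression related to the refinement contexts

Regard $(z,a,z')$ as an edge from $z$ to $z'$ with label $a$. In an irreducible chain with stationary law $\pi$, the *flux* of this edge is $\pi(z)$ times its transition probability. We write $p^\ell(z,z')$ for the $\ell$-step transition probabilities between states.

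**Lemma 4** Consider an irreducible labelled chain on at most $k$ states, of period $d$, whose edges all have probability at least $\delta^k$. Let $e_0$ be an edge of least flux $\varphi$.

(a) Every $\pi(z)$ and every nonzero $p^\ell(z,z')$ is at least $B^{-O(1)}$.

(b) From any state, the expected time to reach a given state or to traverse $e_0$ is at most $k/\varphi$. The time between consecutive traversals of $e_0$ exceeds $1/(2\varphi)$ with probability at least $1/(2k)$.

(c) If $w^2/\varphi\le\ell\le B$ and $z'$ is in the cyclic class reached from $z$ at time $\ell$, then $p^\ell(z,z')/(d\pi(z'))\in[1-\delta,1+\delta]$.

**Proof** (a) There is a constant $g=g(k)$, divisible by $d$, such that any two states of one cyclic class are joined by a walk of length exactly $g$. For $\ell\ge g$, use such a walk for the last $g$ steps. For $\ell<g$, use any single walk. This gives $p^\ell(z,z')\ge\delta^{kg}$ when it is nonzero. Some state has stationary mass at least $1/k$, and a path from it gives $\pi(z)\ge\delta^{k^2}/k$.

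(b) By Kac's formula, the expected time from the head of an edge to its next traversal is the reciprocal of its flux. So the chain gets from the head of any edge to its tail in expected time at most $1/\varphi$. Apply this backwards along a simple path from the target to the present state. Any state is thus reached in expected time at most $(k-1)/\varphi$, and $e_0$ is traversed in expected time at most $k/\varphi$. The return time $T$ of $e_0$ now satisfies

$$1/\varphi=\mathbb ET\le1/(2\varphi)+\Pr[T>1/(2\varphi)]\,k/\varphi.$$

(c) Let $L(z,z')=d\pi(z')$ if $z'$ is in the class following that of $z$, and $L(z,z')=0$ otherwise. Then $pL=Lp=L^2$, so $p^\ell-L^\ell=(p-L)^\ell$.

Let $\lambda\ne0$ be an eigenvalue of $p-L$, with eigenvector $f$ scaled so that $\max|f|=|f(z)|=1$. From $L(p-L)=0$ we get $Lf=0$. Thus $f$ has $\pi$-mean zero on each class, and $pf=\lambda f$. For the stationary chain,

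$$\mathbb E|f(z_1)-\lambda f(z_0)|^2=(1-|\lambda|^2)\,\mathbb E|f(z_0)|^2\le1-|\lambda|^2.$$

Hence $|f(\text{head})-\lambda f(\text{tail})|\le\xi$ on every edge, where $\xi^2=(1-|\lambda|^2)/\varphi$. It follows that $|f(z')-\lambda^gf(z)|\le g\xi$ throughout the class of $z$. Averaging over that class gives $|\lambda|^g\le g\xi$.

So either $|\lambda|^g\le1/2$ or $1-|\lambda|^2\ge\varphi/(4g^2)$. In both cases $|\lambda|\le1-c\varphi$ for a constant $0<c\le1/2$. Schur triangularization gives

$$\|(p-L)^\ell\|=O\big(\ell^k(1-c\varphi)^{\ell-k}\big)\le B^{O(1)}e^{-cw^2}.$$

Together with (a), this proves (c). □

Now fix a model $P$ whose entries are all at least $\delta$. For an edge set $E$, states $z,z'$ and a length $\ell\le B$, choose a walk of length $\ell$ from $z$ to $z'$ inside $E$, with probability proportional to the product of its $P$-weights. When such walks exist, the law of the label sequence is called an *$E$-bridge*.

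**Lemma 5** Let $\gamma=O(w^4)$. Every bridge is $\gamma$-tame. The simple measures needed for all bridges can be taken from one list of size $B^{O(1)}$.

**Proof** We use induction on $|E|$, for all $\gamma=O(w^4)$. The empty set has no bridges. The induction has depth at most $k^2|A|$, so $t$, $K$ and $\gamma$ may grow by a constant factor at each stage.

**Step 1 (cutting at an edge)** Given $e_0\in E$, cut the walk before and after each traversal of $e_0$. Take as nodes the time, the state, and whether the last piece was $e_0$. This makes the bridge a chain of pieces, each of which is a fixed letter or an $(E\setminus\{e_0\})$-bridge. By induction, Lemma 2 applies whenever the number of traversals has the required tail.

An edge that lies on no cycle is traversed at most once, so we are done if there is such an edge. Otherwise, by restricting to the component of $z$, we may assume that $E$ is strongly connected.

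Let $\rho\le1$ and $f>0$ be the Perron root and right eigenvector of its weight matrix. Give the edge $(z_1,a,z_2)$ the probability

$$\frac{P(a,z_2\mid z_1)f(z_2)}{\rho f(z_1)}.$$

This is a stochastic chain with the same bridges. Along every edge $f(z_1)\ge\delta f(z_2)$, so all ratios of values of $f$ are at least $\delta^{k-1}$, and Lemma 4 applies. By Lemma 4(a), conditioning on the final state multiplies probabilities by at most $2^{O(w)}$.

**Step 2 (choice of scale)** Let $p_z(v)$ be the probability that this chain emits $v$ from $z$, and put $I(v)=-\log\max_zp_z(v)$. Then $I\ge0$ and $I(vv')\ge I(v)+I(v')$. At most $k2^\alpha$ strings of any given length have $I<\alpha$. Put

$$\psi(\tau,\alpha)=\max_z\Pr{}_z[I(x_1\cdots x_\tau)\ge\alpha],\qquad\tau_0=\lceil2k/\varphi\rceil.$$

We distinguish two cases.

- *Dense case:* $\psi(\tau_0,w)>1/2$. Let $\tau=\tau_0$, and let $\alpha$ be the least integer with $\psi(\tau,\alpha)\le1/2$.
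- *Sparse case:* $\psi(\tau_0,w)\le1/2$. Let $\alpha=w$, and let $\tau\le\infty$ be the supremum of the lengths with $\psi(\tau,w)\le1/2$.

In both cases $\alpha\ge w$ and $\tau\ge\tau_0$. If $\tau$ is finite, then

$$\psi(\tau,\alpha)\le\tfrac12<\psi(\tau+1,\alpha-1).\tag{4}$$

Parse the output into *phrases*, ending a phrase as soon as it has $I\ge\alpha$ or length $\tau$. A phrase without its last letter has $I<\alpha$. So there are at most $Bk|A|2^\alpha=2^{O(\alpha)}$ possible phrases of length at most $B$, including unfinished ones.

By the strong Markov property, each phrase has length $\tau$ with conditional probability at least $1/2$. This also holds for $\tau=\infty$. By Chernoff's bound, the number $J$ of phrases begun in $\ell$ steps satisfies

$$\Pr[J\ge i]\le2^{-ci}\qquad\text{for }i\ge C(\ell/\tau+1).\tag{5}$$

Put $\nu=C_1w^4$, where the integer constant $C_1$ is chosen in Step 4.

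**Step 3 (short bridges)** We show that bridges of length $\ell<2\nu\tau$ are $(3\gamma+3w)$-tame.

In the dense case, cut at the edge $e_0$ of least flux. At most $2\varphi\ell=O(\nu)$ gaps between its traversals can exceed $1/(2\varphi)$. By Lemma 4(b) and Chernoff's bound, the number of pieces has an exponential tail beyond $O(\nu)$.

In the sparse case, cut into phrases, taking the time and the state as nodes. The law of a phrase given its two nodes is a combination of $2^{O(w)}$ point masses, so it is regular by Lemma 1. The tail is given by (5).

In both cases the factor $2^{O(w)}$ from conditioning on the final state is absorbed, since $\nu\ge w^4$. Lemma 2 gives the assertion.

**Step 4 (the size of a window)** Now let $\ell\ge2\nu\tau$, so that $\tau$ is finite. Divide the string into *windows* of length $\nu\tau$, except that the last has length in $[\nu\tau,2\nu\tau)$. Let $Q$ be the bridge of one window between given states.

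A window contains at least $\nu/4$ disjoint stretches of length $3\tau$. Consider one stretch of the unconditioned chain, given any past. By Lemma 4(b), with probability at least $1/2$ the chain reaches a state attaining $\psi(\tau+1,\alpha-1)$ within $\tau$ steps. By (4), with probability at least $1/2$ it then emits $\tau+1$ letters with $I\ge\alpha-1$.

Consequently the window has $I=\Omega(\nu\alpha)$, except with probability $2^{-\Omega(\nu)}$. By (5), it has $O(\nu)$ phrases, with the same kind of exception. After conditioning on the final state, we obtain a set $T$ and constants $c_2,C_2>0$, independent of $C_1$, such that

$$Q(T)\ge1-2^{-c_2\nu},\qquad|T|\le2^{C_2\nu\alpha},\qquad Q(v)\le2^{-c_2\nu\alpha}\quad(v\in T).$$

Let $\sum_a\beta_aQ_a$ be the regular part of $Q$ from Step 3, with sampler lengths $\sigma_a,s_a$. Two kinds of components are rare.

- If $s_a>C_2\nu\alpha+3$, then $Q_a(T)<1/2$ by (1). These components have total mass at most $2\cdot2^{-c_2\nu}$.
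- The components with $\sigma_a+s_a<c_2\nu\alpha/2$ are supported on at most $B^42^{c_2\nu\alpha/2}$ strings in all. Their total mass is at most $2^{-c_2\nu}+B^42^{-c_2\nu\alpha/2}$.

Change the cost of both kinds from $0$ to $1$. If $C_1$ is large enough, the cost of a window now satisfies

$$\mathbb E[2^{3\gamma j};\,j\ge1]\le2^{-2w}\le\delta.\tag{6}$$

The remaining components have $\sigma_a+s_a\le Ks_a+3b$. So there is an integer $s_0=\Theta(\nu\alpha)$, common to all windows and end states, such that they all satisfy

$$s_a\ge s_0,\qquad\sigma_a+s_a=O(s_0).\tag{7}$$

**Step 5 (long bridges)** Consider $N$ consecutive windows between given states, conditioned on all having cost $0$. We claim that their joint law is simple, however large $N$ is.

By Lemma 4(c) and (6), this law is at most $e^{O(N\delta)}$ times the measure obtained as follows. Choose the interior boundary states independently, each with law $d\pi$ on its cyclic class. Then take the product of the zero-cost parts of the windows.

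To sample this measure, use one header of $O(b)$ bits for each boundary state, and one for the component $a$ of each window. Give each window a solid slot of exactly $s_0$ bits and a soft slot of fixed length $O(s_0)$. By (7), the sampler of $Q_a$ fits into these slots once its surplus solid bits are declared soft.

All slots have known addresses. A letter is therefore read from at most three headers and the sampler of one window. The total length is $O(Ns_0)$, and $Ns_0$ bits are solid. The further loss $e^{O(N\delta)}$ in weight is covered by adding a constant to $t$. This proves the claim.

Let $j^*$ be the sum of the costs of all windows, and give the whole bridge cost $3j^*$. The zero-cost part is a multiple of a simple measure. If $j^*\ge1$, fix the costs and the end states of the windows of positive cost. The other windows form at most $j^*+1$ runs, each of them simple, so at most $2j^*+1\le3j^*$ factors are needed. Given all boundary states, the costs are independent. Hence (6) and (2) show that the bridge is $\gamma$-tame.

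Finally, only $O(1)$ pairs $(E,\gamma)$ occur in the induction. For each pair, the measures constructed above and in Lemma 2 are indexed by a bounded number of states, times and counts. Each has at most $B^4$ simple components. This gives a list of size $B^{O(1)}$. □

## 4. Redundancy of codes with random access

**Definition 3** A *$t$-probe code* is a prefix code $\mathcal E$ on $A^n$ with a deterministic decoder that, given $i$, finds $x_i$ by at most $t$ probes into $\mathcal E(x)$, for every $x$. The least worst case redundancy of such codes is

$$R_{n,k}(t)=\min_{\mathcal E}\max_{x\in A^n}\Big[\frac{|\mathcal E(x)|}n-H_k(x)\Big].$$

We use the following case of the lower bound of Pătraşcu and Thorup [11]. Let $\sqrt n\le J\le n/w^2$. Suppose that a deterministic structure stores any $J$ keys from $\{1,\dots,n\}$, each with a colour bit, in $O(J)$ cells of $w$ bits. Then finding the colour of the predecessor of a query needs

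$$\Omega\Big(\log\frac{\log(n/J)}{\log w}\Big)\tag{8}$$

cell probes in the worst case.

**Theorem** Fix $|A|\ge2$ and $k\ge2$. There are constants $c,C>0$ such that, for all sufficiently large $n$ and all integers $t\ge C$,

$$\max\Big\{(\log n)^{-2^{Ct}},\ \frac{\log n}{3n}\Big\}\ \le\ R_{n,k}(t)\ \le\ (\log n)^{-2^{ct}}+C\,\frac{\log n}n.$$

**Proof** *Upper bound.* Fix $B$ as in Section 1, and encode $x$ as follows.

**Step 1** Let $P$ attain $H_k(x)$. Replace each entry by $\delta(\lfloor(B^2-k|A|)P\rfloor+1)$, and add the mass missing from each row to any one entry of that row. The resulting model $P'$ satisfies $P'\ge\delta$ and $P'\ge(1-1/B)P$. Store it in $O(w)$ bits. For each such model, fix in advance the list of Lemma 5 with $\gamma=w^4$, and the codes of Lemma 3 for its members.

**Step 2** Divide $x$ into $\lceil n/B\rceil$ blocks $v$ of length at most $B$. Then

$$2^{-nH_k(x)}\le\prod_v\max_zP_z(v).$$

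For each block, choosing the best initial and final states gives a bridge $Q$ of $P'$ with $Q(v)\ge\max_zP_z(v)/(4k)$.

**Step 3** Either the zero-cost part of $Q$ or the positive-cost part gives $v$ mass at least $Q(v)/2$.

In the first case, some simple measure gives $v$ probability at least $Q(v)/2$. Store its index in the list and its codeword from Lemma 3. This takes $-\log Q(v)+O(w)$ bits.

In the second case, condition 3 of Definition 2 gives some $j\ge1$ and a product of at most $j$ simple measures under which $v$ has probability at least $2^{w^4j}Q(v)/2$. Store each piece by Lemma 3, together with its index in the list, its starting position and a pointer. This takes at most $-\log Q(v)-w^4j+O(wj)$ bits.

**Step 4** In the second case we also store an index of the pieces, in the manner of [16]. Write positions in the block with $\lceil b/\log w\rceil$ digits in base $w$. Put all proper prefixes of starting positions in a static hash table with $O(1)$ probes [17]. With each prefix, and for each of the $w$ possible next digits, record the piece containing the first position that has the extended prefix. This takes $O(jw^3)$ bits, which the saving $w^4j$ covers.

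To locate a position, find its longest proper prefix in the table by binary search, using $O(\Lambda)$ probes. Extend this prefix by the next digit. The result is either the position itself, or a prefix under which no piece starts. In both cases the record gives the correct piece.

**Step 5** Add the total length, a pointer to each block, and a flag for the case of each block. The result is a prefix code with

$$|\mathcal E(x)|\le nH_k(x)+O(wn/B),$$

and each letter is read with at most $C_3\Lambda$ probes, for a constant $C_3$.

Take $c=1/(2C_3)$ and $B=\min(n,\lceil w^{2+2^{ct}}\rceil)$. Then $\Lambda\le ct+3$, so $C_3\Lambda\le t$ whenever $t\ge6C_3$. The redundancy is $O(w/B)$, which gives the upper bound.

*Lower bound.* Since $H_k\le H_1$, the bound of [3] for memoryless models gives $R_{n,k}(t)\ge(\frac12\log n-O(1))/n$. This exceeds $\log n/(3n)$ for large $n$.

Put $\beta=(\log n)^{2^{Ct}}$. If $\beta\ge n$, there is nothing more to prove. Otherwise let $J=\lceil n/\sqrt\beta\rceil$, and suppose that $R_{n,k}(t)<1/\beta$.

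Given $J$ coloured keys, let $x_i$ be the colour of the predecessor of $i$, or $0$ if there is none. This sequence has at most $J$ changes. Consider the two-state model that repeats the last letter with probability $1-1/n$. It shows that $nH_k(x)\le J\log n+O(1)$. So the codeword of $x$, padded with zeros, fits in $O(J)$ cells.

Each of our probes reads at most two cells, so the code answers coloured predecessor queries with $2t$ cell probes. Since $\log(n/J)\ge2^{Ct-2}\log w$, (8) gives $2t\ge c_4(Ct-2)$, for a constant $c_4>0$ independent of $C$. This is false when $C$ is large enough. □

The entropy in paper [2] also allows a visible context. Suppose that this context takes a fixed number $m$ of values and is updated from the letters by a finite automaton, as the preceding letter is. Then that entropy lies between $H_{km}(x)$ and $H_k(x)$, so the Theorem holds for it too, with constants that also depend on $m$.

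The encoder of Lemma 3 works by exhaustive search. Whether the same trade-off can be attained with polynomial time encoding is left open.

## References

[1] J. C. Kieffer, E.-H. Yang, G. J. Nelson, P. Cosman, Universal lossless compression via multilevel pattern matching, *IEEE Trans. Inform. Theory* 46 (2000).

[2] Kim Chung Song, Kim Chol Hun, Study on universal lossless data compression by using context dependence multilevel pattern matching grammar transform, arXiv:1303.4854.

[3] Yu. M. Shtarkov, Universal sequential coding of single messages, *Probl. Inform. Transm.* 23 (1987).

[4] P. Ferragina, R. Venturini, A simple storage scheme for strings achieving entropy bounds, *Theoret. Comput. Sci.* 372 (2007).

[5] K. Tatwawadi, S. Saeedi Bidokhti, T. Weissman, On universal compression with constant random access, *ISIT* 2018.

[6] M. Pătraşcu, Succincter, *FOCS* 2008.

[7] M. Pătraşcu, E. Viola, Cell-probe lower bounds for succinct partial sums, *SODA* 2010.

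[8] H. Yu, Nearly optimal static Las Vegas succinct dictionary, *STOC* 2020.

[9] Y. Hu, J. Liang, H. Yu, J. Zhang, R. Zhou, Optimal static dictionary with worst-case constant query time, *STOC* 2025.

[10] E. Viola, O. Weinstein, H. Yu, How to store a random walk, *SODA* 2020.

[11] M. Pătraşcu, M. Thorup, Time-space trade-offs for predecessor search, *STOC* 2006.

[12] E. Viola, The complexity of distributions, *SIAM J. Comput.* 41 (2012).

[13] B. J. Frey, G. E. Hinton, Efficient stochastic source coding and an application to a Bayesian network source model, *Comput. J.* 40 (1997).

[14] M. J. Wainwright, E. Martinian, Low-density graph codes that are optimal for binning and coding with side information, *IEEE Trans. Inform. Theory* 55 (2009).

[15] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43 (2006).

[16] D. E. Willard, Log-logarithmic worst-case range queries are possible in space Θ(N), *Inform. Process. Lett.* 17 (1983).

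[17] M. L. Fredman, J. Komlós, E. Szemerédi, Storing a sparse table with O(1) worst case access time, *J. ACM* 31 (1984).
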